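\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\iter}{\operatorname{it}}
\newcommand{\In}{\operatorname{in}}
\newcommand{\Out}{\operatorname{out}}

\title{Convergence exponents of symbol-preconditioned MINRES and undecidability of the eigenvalue distribution for multilevel block Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
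A general recipe for nonsymmetric multilevel block Toeplitz systems is to symmetrize them with the exchange matrix and to precondition with the modulus of the symbol. It is justified by a cluster of eigenvalues at $\pm1$. We determine the rates of convergence, linear in $n$ or slower, that this recipe can produce. Our symbols are matrix-valued trigonometric polynomials with rational coefficients, all $k$ levels have size $n$, and iterations are counted in exact arithmetic for the worst right-hand side. Consider nonsingular systems with an invertible symbol having symmetric coefficients, and the absolute value circulant preconditioner. For every $k\ge2$ and $\beta\ge1$, we prove that the MINRES iteration count can be $n^{\beta+o(1)}$ if and only if $\beta\le k-1$ and $\beta$ is the limit of a computable sequence of rationals. Every such exponent is attained by a unitary-valued symbol, for which the circulant, $\tau$ and Toeplitz preconditioners coincide. For $k\ge3$, no algorithm recovers the exponent from the symbol. We then turn to the matrices before symmetrization. For two levels, unitary-valued symbols and a fixed block size, it is undecidable whether the eigenvalues are distributed as the symbol. With two levels a limiting distribution may fail to exist along every arithmetic progression of sizes, and with three levels it may exist and be noncomputable. The constructions use large blocks and do not cover scalar symbols.
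\end{abstract}

\section{Introduction}

A multilevel block Toeplitz matrix $T_n(f)$ is built from the Fourier coefficients of a matrix-valued function $f$ of $k$ variables, called its symbol. Much of the theory consists of rules for reading properties of $T_n(f)$ off $f$. The singular values of $T_n(f)$ are distributed as those of $f$, and so are the eigenvalues when $f$ is Hermitian. These facts are the basis of the theory of generalized locally Toeplitz (GLT) sequences \cite{BGS}. When $f$ is nonnegative, its zeros govern the growth of the condition number \cite{Serra}. For recent results on the conditioning of non-Hermitian block matrices with one level, see \cite{BBFGS}.

Nonsymmetric systems are harder to analyze, since eigenvalues alone do not describe the convergence of GMRES \cite{GPS}. Pestana and Wathen \cite{PW} avoided this difficulty by multiplying a real Toeplitz matrix by the exchange matrix $Y_n$. The product is symmetric, so the minimal residual method (MINRES) applies. Its eigenvalues are distributed as $\pm|f|$ \cite{FFHMS,FFS,MP}, which suggests preconditioners generated by $|f|$, such as the absolute value circulant of \cite{PW} and the Toeplitz matrix $T_n(|f|)$ of \cite{Pestana}. Bounds independent of $n$ are available under a sector condition on $f$, for preconditioners based on the symmetric part \cite{Pestana,LiHon}.

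Hon, Li, Sormani, Krause and Serra-Capizzano \cite{HLSKS} developed this idea into a general framework, with multilevel $\tau$ preconditioners as the main instance. In the block setting they assume that the Fourier coefficients are Hermitian, and under a GLT hypothesis on the preconditioner they obtain a cluster at $\pm1$. Two questions remain. First, how fast does MINRES actually converge within this framework? A cluster leaves room for $o(n^k)$ outliers, and the classical negative results for matrix algebras \cite{ST} count outliers rather than iterations. Second, what is left of the distribution theory if the symmetrization, or the hypothesis on the coefficients, is dropped?

Our first contribution answers the first question for trigonometric polynomials with rational coefficients, in the range of iteration counts $n^{\beta+o(1)}$ with $\beta\ge1$. Here all levels have size $n$, and we count iterations in exact arithmetic for the worst right-hand side. Theorem~\ref{thm:minres} concerns nonsingular systems whose symbol is invertible and has symmetric coefficients. It shows that, for the absolute value circulant preconditioner and every $k\ge2$, the exponents $\beta\ge1$ that occur are exactly the limit computable numbers in $[1,k-1]$. These include all algebraic numbers in that interval and also noncomputable ones. All of them are attained with $|f|=I$. The same examples therefore apply to the $\tau$ preconditioner and to the ideal preconditioner $T_n(|f|)$, and they satisfy the hypotheses of \cite[Section~3.1]{HLSKS}.

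Our second contribution concerns the eigenvalue distribution. For one level and a scalar trigonometric polynomial, a limiting distribution always exists and has an explicit description, due to Schmidt and Spitzer \cite{SS} and Hirschman \cite{Hirschman}. Under nondegeneracy hypotheses this extends to blocks \cite{Widom,Delvaux}. For several levels there are sufficient conditions for the eigenvalues to be distributed as the symbol \cite{Tilli,DNS}, and a formula for the limit has been proposed on physical grounds \cite{WSW}. Theorem~\ref{thm:distribution} shows that no effective description can hold for all multilevel block symbols. Already for two levels and unitary-valued trigonometric polynomials of a fixed block size, it is undecidable whether the eigenvalues are distributed as the symbol. The limit may fail to exist along every arithmetic progression, and for three levels it may be noncomputable. These effects involve a positive fraction of all eigenvalues.

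Both results come from one construction. We show that truncating a suitable unitary symbol produces, exactly, the walks around the trees of a forest that is described by a counter machine. Several ingredients are borrowed. Registers are stored as exponents of primes, following Minsky \cite{Minsky}. Walking around a configuration tree is a device of Sipser \cite{Sipser} and of Lange, McKenzie and Tapp \cite{LMT}. Our conjugating factors are the elementary paraunitary matrices of filter bank theory \cite{Vaid}, and the mechanism that confines outliers to a face of the grid is that of the dimerized chain \cite{SSH}. The closest results in spirit known to us concern other objects: the undecidability of the spectral gap of quantum spin systems \cite{CPW}, the encoding of Turing machines in group ring operators \cite{Grabowski}, and the characterization of growth invariants of subshifts by computability classes \cite{HM,Meyerovitch}. Our symbols are special and have large blocks. We make no claim about scalar or generic symbols.

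Section~\ref{sec:prelim} collects the preliminaries, and Section~\ref{sec:forest} contains the construction. We apply it to MINRES in Section~\ref{sec:minres} and to the eigenvalue distribution in Section~\ref{sec:distribution}. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusions} lists open questions.

\section{Preliminaries on spectral and computability tools}\label{sec:prelim}

\subsection{Notation}
Throughout, $n\ge2$, and $B_n=\{0,\dots,n-1\}^d$ is the grid in the dimension $d$ under consideration. The unit vectors of $\Z^d$ are $\e_1,\dots,\e_d$. We put $z_j=\mathrm e^{\mathrm i\theta_j}$ and $z^{\vv}=\prod_j z_j^{v_j}$. The relation $a_n\asymp b_n$ means that $a_n=O(b_n)$ and $b_n=O(a_n)$. Implied constants may depend on everything except $n$. The spectral norm is $\|\cdot\|$, and $\kappa_2$ is the associated condition number.

\subsection{Multilevel block Toeplitz matrices and distribution}
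Let $\mathcal P_k$ be the set of trigonometric polynomials $f=\sum_{\vv\in\Z^k}\widehat f_\vv z^\vv$ whose coefficients are $m\times m$ rational matrices, for some block size $m$. Let $\mathcal U_k\subset\mathcal P_k$ consist of those $f$ whose values are all unitary matrices.

The Laurent operator $L(f)=[\widehat f_{\y-\y'}]_{\y,\y'\in\Z^k}$ acts on $\ell^2(\Z^k)\otimes\R^m$. The map $f\mapsto L(f)$ is multiplicative, and $L(z^\vv I)$ is the translation by $\vv$. The Toeplitz matrix $T_n(f)$ is the compression of $L(f)$ to $\ell^2(B_n)\otimes\R^m$. It satisfies $T_n(f^*)=T_n(f)^\top$ and $\|T_n(f)\|\le\max\|f\|$.

We write $\mu_n(f)$ for the normalized counting measure of the eigenvalues of $T_n(f)$. We write $\mu_f$ for the average over $\boldsymbol\theta\in[-\pi,\pi]^k$ of the normalized counting measures of the eigenvalues of $f(\boldsymbol\theta)$. The relation $\{T_n(f)\}_n\sim_\lambda f$ means that $\mu_n(f)\to\mu_f$ weakly. For fixed $j\geq1$, the matrix $T_n(f)^j-T_n(f^j)$ has bounded norm and rank $O(n^{k-1})$. Taking traces gives
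\begin{equation}\label{eq:moments}
\int\lambda^j\,\mathrm d\mu_n(f)\longrightarrow\int\lambda^j\,\mathrm d\mu_f,\qquad j=1,2,\dots
\end{equation}

\subsection{Symmetrization and symbol-based preconditioners}
Let $Y_n$ be the exchange matrix of order $n^k$, tensored with $I_m$. Let $C_n(f)$ be the block circulant matrix obtained from $L(f)$ by replacing $\Z^k$ with $(\Z/n\Z)^k$.

\begin{definition}
A symbol $f\in\mathcal P_k$ is \emph{admissible} if its Fourier coefficients are symmetric, $\det f$ has no zeros, and $T_n(f)$ is nonsingular for all $n\geq 2$.
\end{definition}

For admissible $f$, the matrices $Y_nT_n(f)$ and $Y_nC_n(f)$ are real symmetric. We precondition the former by the positive definite matrix
\[
P_n=\big(C_n(f)^\top C_n(f)\big)^{1/2},
\]
which is the circulant generated by $|f|=(f^*f)^{1/2}$. If $f\in\mathcal U_k$, then $P_n=I$, and the $\tau$ and Toeplitz matrices generated by $|f|$ also equal $I$.

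Fix a rational tolerance $\eta\in(0,1)$. Let $\iter_n(f)$ be the least $s$ such that, for every initial residual, $s$ steps of preconditioned MINRES in exact arithmetic reduce the $P_n^{-1}$-norm of the residual by the factor $\eta$.

\begin{proposition}[\cite{GG,Joubert}]\label{prop:minimax}
If $A$ is real symmetric and $p$ ranges over the real polynomials of degree at most $s$ with $p(0)=1$, then
\[
\max_{\|\mathbf r\|=1}\min_p\|p(A)\mathbf r\|=\min_p\max_j|p(\lambda_j(A))|.
\]
\end{proposition}

Thus $\iter_n(f)$ is the least degree of a real polynomial $p$ with $p(0)=1$ and $|p|\le\eta$ on the spectrum of $P_n^{-1}Y_nT_n(f)$.

\subsection{Register machines and limit computable numbers}
A real number is \emph{limit computable} if it is the limit of a computable sequence of rationals. No rate of convergence is required, so some noncomputable numbers are limit computable.

A \emph{register machine} has finitely many states and finitely many registers holding nonnegative integers. An instruction either increments a register, or decrements it if it is positive and branches otherwise. To start a machine \emph{on $e$} means to put $e\ge1$ in its first register and $0$ in the others. Register machines are universal \cite{Minsky}, and we use two standard consequences.
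\begin{enumerate}[(M1)]
\item There is a register machine for which it is undecidable, given $e$, whether it halts when started on $e$.
\item There is a register machine $\mathcal E$ with the following property. From a program for a sequence $\gamma_1,\gamma_2,\dots$ of rationals in $[0,1]$ one can compute an \emph{index} $e$. Started on $e$, the machine $\mathcal E$ visits a designated state infinitely often, and at the $i$th visit two designated registers hold the numerator and the denominator of $\gamma_i$.
\end{enumerate}

\section{Toeplitz matrices associated with box forests}\label{sec:forest}

\subsection{Box forests and their unitary symbols}

\begin{definition}
A \emph{box graph} in dimension $d$ is given by a finite set $Q$ of states and a finite list of links $(q,q',\vv)$, with $q,q'\in Q$ and $\vv\in\Z^d$, such that every state occurs in some link. It defines undirected graphs $G_n$ on $Q\times B_n$. There are two kinds of links.
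\begin{itemize}
\item A \emph{step link} joins $(q,\y)$ to $(q',\y+\vv)$ whenever $\y$ and $\y+\vv$ lie in $B_n$.
\item An \emph{exit link} joins $(q,\y)$ to $(q',\y)$ whenever $\y\in B_n$ and $\y+\vv\notin B_n$. If $\vv=-\e_i$, we call it a link \emph{on the face $y_i=0$}.
\end{itemize}
The box graph is a \emph{box forest} if no $G_n$ has a cycle, a loop or a multiple edge. The components of $G_n$ are then called its trees.
\end{definition}

Let $Z_\ell$ be the skew-circulant shift of order $\ell$. It maps each basis vector to the next one, and the last one to minus the first. Let $J$ be the nilpotent weighted shift of order $4$ with weights $2^{-1/2},-2^{-1/2},1$.

\begin{theorem}\label{thm:structure}
From a box forest in dimension $d$, with $s_1$ step links and $s_2$ exit links, one can compute a symbol $u\in\mathcal U_d$ of block size $m=24s_1+12s_2$ with the following property. For every $n$, the matrix $T_n(u)$ is orthogonally similar to the direct sum of
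\begin{enumerate}[(a)]
\item one block $D_\Gamma Z_{\ell(\Gamma)}D_\Gamma$ for each tree $\Gamma$ of $G_n$, where $\ell(\Gamma)$ is even, $4|\Gamma|\le\ell(\Gamma)\le m|\Gamma|$, and $D_\Gamma$ is diagonal with entries $1$ or $2^{-1/2}$;
\item $O(n^{d-1})$ blocks equal to $2^{-1/2}Z_4$ or to $J$.
\end{enumerate}
Here $|\Gamma|$ is the number of vertices of $\Gamma$. The total number of entries $2^{-1/2}$ in the matrices $D_\Gamma$ is $O(n^{d-1})$.
\end{theorem}

\begin{proof}
\emph{Step 1: a monomial symbol.} We build a finite network of nodes and directed wires. Each wire has a sign and a displacement in $\Z^d$, which are $+1$ and $\mathbf 0$ unless stated otherwise. A \emph{switch} consists of a vector in $\Z^d$ and twelve nodes, wired as
\[
a_0\to a_1\to\dots\to a_5,\qquad b_0\to b_1\to\dots\to b_5 .
\]
Each link $(q,q',\vv)$ has two \emph{ends}, one at $q$ and one at $q'$. The end opposite to $h$ is written $\bar h$. We give every end $h$ two nodes $\In(h)$ and $\Out(h)$.
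\begin{itemize}
\item An exit link with ends $h,\bar h$ receives one switch, with vector $\vv$. We put $\In(h)=a_0$, $\Out(h)=a_5$, $\In(\bar h)=b_0$ and $\Out(\bar h)=b_5$.
\item For a step link, let $\vv_h=\vv$ for the end at $q$ and $\vv_h=-\vv$ for the end at $q'$. Each end $h$ receives its own switch, with vector $\vv_h$, and we put $\In(h)=a_0$ and $\Out(h)=b_5$. A wire of displacement $\vv_h$ leads from the node $a_5$ of this switch to the node $b_0$ of the switch of $\bar h$. One of the two wires so added has sign $-1$.
\end{itemize}
At each state, order the ends cyclically, and let $\sigma h$ be the end that follows $h$. Add the wires $\Out(h)\to\In(\sigma h)$, giving the sign $-1$ to exactly one of them at each state.

There are $m$ nodes, and each has one incoming and one outgoing wire. Identify the nodes with the standard basis of $\R^m$. Let $U(\boldsymbol\theta)$ map the tail of a wire of sign $\pm$ and displacement $\mathbf w$ to $\pm z^{\mathbf w}$ times its head. Then $U\in\mathcal U_d$.

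\emph{Step 2: conjugation.} In each switch put
\[
g=\frac{a_1+b_3}{\sqrt2},\qquad g'=\frac{b_1-a_3}{\sqrt2},\qquad
\tilde g=\frac{a_1-b_3}{\sqrt2},\qquad \tilde g'=\frac{b_1+a_3}{\sqrt2}.
\]
For a switch $s$ with vector $\vv_s$, let $\Pi_s$ be the orthogonal projection onto the span of its vectors $a_2,b_2,\tilde g,\tilde g'$. These projections are rational and mutually orthogonal. Hence
\[
W=I+\sum_s(z^{-\vv_s}-1)\Pi_s\qquad\text{and}\qquad u=W^*UW
\]
belong to $\mathcal U_d$. With $\Pi_0=I-\sum_s\Pi_s$, the operator $L(W)$ maps $\ell^2(B_n)\otimes\R^m$ isometrically onto
\[
\mathcal V_n=\big(\ell^2(B_n)\otimes\operatorname{ran}\Pi_0\big)\oplus
\bigoplus_s\big(\ell^2(B_n-\vv_s)\otimes\operatorname{ran}\Pi_s\big).
\]
Therefore $T_n(u)$ is orthogonally similar to the compression of $L(U)$ to $\mathcal V_n$.

\emph{Step 3: the compression at one switch.} Consider the copy of the switch $s$ at a site $\y\in\Z^d$. It contributes to $\mathcal V_n$ in three cases.

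If $\y$ and $\y+\vv_s$ both lie in $B_n$, then all twelve nodes belong to $\mathcal V_n$, and the wires between them are unchanged.

If $\y\in B_n$ and $\y+\vv_s\notin B_n$, we call the switch \emph{active} at $\y$. The range of $\Pi_s$ is then removed. Since $Ug=(a_2+b_4)/\sqrt2$ and $Ug'=(b_2-a_4)/\sqrt2$, the compression acts on the eight remaining orthonormal vectors as follows, with $c=2^{-1/2}$:
\begin{equation}\label{eq:routes}
a_0\xrightarrow{\,c\,}g\xrightarrow{\,c\,}b_4\xrightarrow{\,1\,}b_5,\qquad
b_0\xrightarrow{\,c\,}g'\xrightarrow{\,-c\,}a_4\xrightarrow{\,1\,}a_5 .
\end{equation}
So an active switch crosses its two routes, and the second route acquires a negative sign.

If $\y\notin B_n$ and $\y+\vv_s\in B_n$, then only the range of $\Pi_s$ is retained. Both $U$ and $U^*$ map this range into the same switch at the same site. It is therefore a direct summand of the compression, on which
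\[
\tilde g\xrightarrow{\,c\,}a_2\xrightarrow{\,c\,}\tilde g'\xrightarrow{\,c\,}b_2\xrightarrow{\,-c\,}\tilde g .
\]
This is a block $2^{-1/2}Z_4$. The last two cases occur at $O(n^{d-1})$ sites.

\emph{Step 4: following the wires.} Call a pair $(h,\y)$, with $h$ an end and $\y\in B_n$, a \emph{dart}. Each edge of $G_n$ has two darts. Let $\iota$ be the involution that exchanges the two darts of each edge and fixes all other darts. The wire that enters at $\In(h)$ at the site $\y$ leaves at the $\Out$ node of the dart $\iota(h,\y)$. Indeed, there are four cases for this \emph{passage}.
\begin{itemize}
\item Exit link, no edge. The switch is inactive, and the passage has $6$ nodes.
\item Exit link, edge present. The switch is active, and the passage is one of the routes \eqref{eq:routes}, with $4$ nodes.
\item Step link, edge present. The switch of $h$ at $\y$ and that of $\bar h$ at $\y+\vv_h$ are both inactive, and the passage has $12$ nodes.
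\item Step link, no edge. The switch of $h$ is active at $\y$, and the passage is the first route in \eqref{eq:routes}, with $4$ nodes.
\end{itemize}
In the last case the second route is isolated. Its neighbours in $L(U)$ are nodes $a_5$ and $b_0$ at the site $\y+\vv_h\notin B_n$, and these are orthogonal to $\mathcal V_n$. This route is a block $J$. Every other basis vector at a site of $B_n$ belongs to exactly one passage.

The passages follow one another according to the permutation $\sigma\iota$ of the darts. The cycles of $\sigma$ correspond to the vertices of $G_n$. Composing a permutation with a transposition of two points in different cycles merges those cycles. Adding the edges of the forest one at a time, we see that the cycles of $\sigma\iota$ correspond to the trees of $G_n$.

A tree $\Gamma$ thus yields one weighted cyclic shift, whose length $\ell(\Gamma)$ is even and lies between $4|\Gamma|$ and $m|\Gamma|$. Each vertex and each edge of $\Gamma$ contributes exactly one negative weight. The product of the signs is therefore $(-1)^{2|\Gamma|-1}=-1$. After changing the signs of some basis vectors, the block becomes $D_\Gamma Z_{\ell(\Gamma)}D_\Gamma$, where $D_\Gamma$ equals $c$ at the vectors $g,g'$ of active switches and $1$ elsewhere.
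\end{proof}

\subsection{Box forests that run programs}

An \emph{arithmetic graph} has vertices $(q,x)$, where $q$ lies in a finite set of states and $0\le x<n$. Its edges are given by finitely many rules of two types, with integers $p,p'\ge1$ and $r,r'\ge0$:
\begin{enumerate}[(I)]
\item join $(q,pj+r)$ to $(q',p'j+r')$ for all integers $j\ge0$ for which both vertices exist;
\item join $(q,x)$ to $(q',x)$ whenever $px\ge n$.
\end{enumerate}
We also allow vertices $(q,x,x')$ with two variables. Each rule then acts on one variable and leaves the other unchanged.

\begin{lemma}\label{lem:arithmetic}
Suppose that an arithmetic graph is a forest for every $n$. Identify its vertices with $(q,(x,0))$, or with $(q,(x,0,x'))$, and call them old. By adding states, and a fixed number of links for each rule of a given type, one obtains a box forest in dimension $2$, or $3$, such that:
\begin{enumerate}[(a)]
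\item two old vertices are connected if and only if they are connected in the arithmetic graph;
\item a vertex with one of the original states and with $y_2>0$ is isolated;
\item a tree containing $s$ old vertices has $O((s+1)n)$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Each rule gets four new states $\st A,\st B,\st A',\st B'$. We write vectors in the coordinates $(x,t)$, where $x$ is the variable of the rule and $t=y_2$.

For a rule of type (I), link $q$ to $\st B$ on the face $t=0$, and add the step links $(\st B,\st A,(-r,0))$ and $(\st A,\st A,(-p,1))$. Do the same with all symbols primed, and link $\st A$ to $\st A'$ on the face $x=0$. The $\st A$-vertices form paths of direction $(-p,1)$, to which the $\st B$-vertices are attached. Each path meets each of the faces $t=0$ and $x=0$ at most once. The only connections between old vertices are those that pass through
\[
(q,(pj+r,0)),\ (\st A,(pj,0)),\ (\st A,(0,j)),\ (\st A',(0,j)),\ (\st A',(p'j,0)),\ (q',(p'j+r',0)).
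\]

For a rule of type (II), link $q$ to $\st A$ on the face $t=0$, and add the step links $(\st A,\st A,(-1,p))$ and $(\st A,\st B,(-1,0))$. Do the same for $q',\st A',\st B'$, and add the exit link $(\st B,\st B',(0,p))$. An $\st A$-path is joined to its primed copy at $(x,t)$ exactly when $x\ge1$ and $t+p\ge n$. Only the last point of a path can have this property. For the path that starts at $(x,0)$, the last point has it exactly when $px\ge n$.

In both cases the new vertices span disjoint trees of size $O(n)$. Each of these is joined to old vertices by at most two edges, and those joined by two edges correspond bijectively to the edges of the rule. Each old vertex meets $O(1)$ such trees. All the claims follow.
\end{proof}

A \emph{program} has one or two variables with values below $n$ and finitely many states. These include an initial state $\st{start}$ and two final states $\st{yes}$ and $\st{no}$. Each nonfinal state $q$ carries one of two instructions, for one of the variables $x$ and a constant integer $p\ge2$.
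\begin{itemize}
\item \emph{Multiply by $p$.} If $px<n$, replace $x$ by $px$ and go to $q'$. Otherwise the instruction \emph{fails}; go to $q''$.
\item \emph{Divide by $p$.} If $p$ divides $x$, replace $x$ by $x/p$ and go to $q'$. Otherwise go to $q''$.
\end{itemize}
A run stops in a final state, or when an instruction meets a variable equal to $0$. The program is \emph{terminating} if, for every $n$, the run from every configuration is finite.

The moves of a program are the edges of an arithmetic graph, its \emph{configuration graph}. A multiplication is described by the rule joining $(q,j+1)$ to $(q',pj+p)$ and by one rule of type (II). It needs two rules however large $p$ is. A division is described by the rule joining $(q,pj+p)$ to $(q',j+1)$ and by the rules joining $(q,pj+r)$ to $(q'',pj+r)$ for $0<r<p$.

If the program is terminating, its configuration graph is a forest, and two configurations are connected exactly when their runs end at the same configuration. Let $\Lambda$ be the product of the primes that divide its constants. The largest divisor of a nonzero variable that is coprime to $\Lambda$ never changes. Consequently,
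\begin{equation}\label{eq:polylog}
\text{every tree of the configuration graph has }O\big((\log n)^{O(1)}\big)\text{ vertices.}
\end{equation}
As long as no multiplication fails, a program can simulate a register machine by storing the registers as the exponents of distinct primes in $x$.

Finally, we need a way to enlarge trees. To \emph{hang a comb} on a state $\st R$ of a box forest, in distinct coordinates $i_1,\dots,i_j$, add states $\st S_1,\dots,\st S_j$ and put $\st S_{j+1}=\st R$. For $l=1,\dots,j$, add the step link $(\st S_l,\st S_l,\e_{i_l})$, and link $\st S_l$ to $\st S_{l+1}$ on the face $y_{i_l}=0$. The new vertices form trees, each hanging from a single vertex $(\st R,\y)$. Such a tree contains $n^j$ vertices of state $\st S_1$ if $y_{i_1}=\dots=y_{i_j}=0$, and none otherwise. It has $O(n^{j-1})$ other vertices.

\section{Convergence exponents of symbol-preconditioned MINRES}\label{sec:minres}

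We first show that the size of the largest tree of any box forest is, up to constants, a MINRES iteration count.

\begin{proposition}\label{prop:minres}
Consider a box forest in dimension $k-1$, and let $L_n$ be the number of vertices in the largest tree of $G_n$. One can compute an admissible $f\in\mathcal U_k$, of block size $4m$ with $m$ as in Theorem~\ref{thm:structure}, such that
\[
\iter_n(f)\asymp\kappa_2(T_n(f))\asymp L_n .
\]
\end{proposition}

\begin{proof}
Take $u$ from Theorem~\ref{thm:structure}, and put
\[
\varphi=\tfrac3{10}(u-u^*),\quad \psi=\tfrac1{10}(9I+u^2),\quad
f_0=\begin{bmatrix}\varphi&z_k\psi\\-z_k^{-1}\psi^*&-\varphi\end{bmatrix},\quad
f=\begin{bmatrix}0&f_0\\f_0^\top&0\end{bmatrix},
\]
where $f_0^\top$ is the pointwise transpose. The symbols $\varphi,\psi,\psi^*$ commute, $\varphi^*=-\varphi$, and $\varphi^*\varphi+\psi^*\psi=I$. Hence $f_0^*=-f_0$ and $f_0^2=-I$. Thus $f_0$ and $f$ are unitary-valued, and the coefficients of $f$ are symmetric.

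We have $P_n=I$. After a permutation, the symmetric matrix $Y_nT_n(f)$ has zero diagonal blocks and upper right block $Y_nT_n(f_0)$. Its eigenvalues are therefore the numbers $\pm\sigma_j(T_n(f_0))$.

Write $\Phi=T_n(\varphi)$ and $\Psi=T_n(\psi)$ for the $(k-1)$-level matrices. In $T_n(f_0)$, the second component at height $y_k=t$ is coupled only to itself and to the first component at height $t+1$. The first component at height $0$ and the second at height $n-1$ have no partner. So $T_n(f_0)$ is permutation similar to the direct sum of $\Phi$, $-\Phi$ and $n-1$ copies of
\[
\begin{bmatrix}\Phi&\Psi\\-\Psi^\top&-\Phi\end{bmatrix}.
\]
Since $\sigma_{\min}(\Psi)\ge4/5$, $\|\Phi\|\le3/5$ and $\|T_n(f_0)\|\le1$, the singular values of the last matrix lie in $[1/5,1]$.

By Theorem~\ref{thm:structure}, $\frac{10}3\Phi=T_n(u)-T_n(u)^\top$ is orthogonally similar to the direct sum of the matrices
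\[
K_\Gamma=D_\Gamma(Z_\ell-Z_\ell^\top)D_\Gamma,\qquad\ell=\ell(\Gamma),
\]
and of copies of $2^{-1/2}(Z_4-Z_4^\top)$ and $J-J^\top$. The last two matrices are fixed and nonsingular, with determinants $1$ and $1/2$. The eigenvalues of the normal matrix $Z_\ell-Z_\ell^\top$ are $2\mathrm i\sin((2j+1)\pi/\ell)$. As $\ell$ is even, it follows that
\[
\sin(\pi/\ell)\le\sigma_{\min}(K_\Gamma)\le2\sin(\pi/\ell).
\]
Hence $f$ is admissible and $\kappa:=\kappa_2(T_n(f))\asymp L_n$. The Chebyshev bound $2\big(\frac{\kappa-1}{\kappa+1}\big)^{\lfloor s/2\rfloor}$ for the relative residual after $s$ steps gives $\iter_n(f)=O(L_n)$.

For the lower bound, let $p$ have degree $s=\iter_n(f)$, with $p(0)=1$ and $|p|\le\eta$ on the spectrum of $Y_nT_n(f)$. For any tree $\Gamma$, this spectrum contains that of the Hermitian matrix $A=\frac{3\mathrm i}{10}K_\Gamma$. Thus $\|p(A)\|\le\eta$. Let $\mathbf w=D_\Gamma^{-1}(1,\dots,1)^\top$. Then $A\mathbf w$ vanishes except in its first and last entries. Since $A$ is cyclically tridiagonal, $p(A)\mathbf w$ differs from $\mathbf w$ in at most $2s$ entries. The squares of the entries of $\mathbf w$ are $1$ or $2$. Therefore $\eta^2\|\mathbf w\|^2\ge\|\mathbf w\|^2-4s$, and
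\begin{equation}\label{eq:lower}
\iter_n(f)\ge\frac{1-\eta^2}4\,\ell(\Gamma)\ge(1-\eta^2)|\Gamma| .
\end{equation}
Taking the largest tree completes the proof.
\end{proof}

It remains to build box forests of prescribed growth. We will prune the binary tree on the integers below $n$, deciding at each integer by means of the following program.

\begin{lemma}\label{lem:test}
There are an even integer $\Lambda$ and an integer $\nu\ge2$ with the following property. Let $e$ be the index of a sequence converging to $\gamma\in[0,1]$. Then there are a function $\chi:\{1,2,\dots\}\to\{0,1\}$ and a terminating one-variable program such that:
\begin{enumerate}[(a)]
\item the set $\{a:\chi(a)=1\}$ has density $\gamma$, and the set $\{a:\chi(a)\ne\chi(a+1)\}$ has density $0$;
\item if $\xi<n$ is coprime to $\Lambda$ and $a=\lfloor\nu^{-1}\log_2((n-1)/\xi)\rfloor\ge e^2$, then the run from $(\st{start},\xi)$ ends at $(\st{yes},\xi)$ when $\chi(a)=1$, and in the state $\st{no}$ otherwise;
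\item the program is computable from $e$, its constants are products of primes dividing $\Lambda$, and its numbers of rules of each type do not depend on $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $a$, put $i=\lfloor\sqrt a\rfloor$ and run $\mathcal E$ on $e$ for $i$ steps. Let $p/q$ be the last fraction produced, or $0/1$ if there is none. Define
\[
\chi(a)=1\quad\Longleftrightarrow\quad q(a-i^2)<p(2i+1).
\]
In the block $i^2\le a<(i+1)^2$, the ones form an initial segment of length $\lceil(2i+1)p/q\rceil$. Since $p/q\to\gamma$ as $i\to\infty$, (a) follows.

The square root, the $i$ simulated steps, the two products and the comparison can be carried out by one register machine with inputs $a$ and $e$. All its loops can be written in the form ``while $r>0$, decrement $r$ and execute a body that does not change $r$''. By induction on the nesting depth, such a machine halts from every configuration. For $a\ge e^2$, the registers of $\mathcal E$ stay at most $e+i\le2i$. So all registers stay at most $Ca$, with a constant $C\geq1$ independent of $e$.

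Assign distinct odd primes to the registers, with $3$ for $a$ and $5$ for $e$. Let $\Lambda$ be twice their product, and choose $\nu$ with $2^\nu\ge\Lambda^C$. The program has four phases.
\begin{enumerate}[1.]
\item Multiply by $2^\nu$ until this fails.
\item While possible, divide by $2^\nu$ and then multiply by $3$.
\item Multiply by $5^e$, in one instruction, and simulate the register machine.
\item Divide out all register primes, and stop in $\st{yes}$ or $\st{no}$ according to the result.
\end{enumerate}
A failed multiplication after the first phase leads to $\st{no}$. Each phase ends from every configuration, so the program is terminating, and (c) is clear.

In the situation of (b), the first two phases produce $\xi2^{\nu a}$ and then $\xi3^a$. From then on the variable is at most $\xi\Lambda^{Ca}\le\xi2^{\nu a}<n$. Hence no further multiplication fails, and (b) follows.
\end{proof}

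\begin{lemma}\label{lem:growth}
Let $1\le j\le d-1$, and let $e$ be the index of a sequence converging to $\gamma\in[0,1]$. One can compute a box forest in dimension $d$, with a number of links bounded in terms of $d$ alone, for which $L_n=n^{j+\gamma+o(1)}$.
\end{lemma}

\begin{proof}
Add a state $\st R$ to the configuration graph of the program in Lemma~\ref{lem:test}. Add three rules of type (I) which, for $x\ge1$, join
\[
(\st R,x)\text{ to }(\st R,2x),\qquad
(\st R,x)\text{ to }(\st{start},\Lambda x+1),\qquad
(\st{yes},\Lambda x+1)\text{ to }(\st R,2x+1).
\]
The numbers $\Lambda x+1$ are coprime to $\Lambda$, so a configuration tree meets the last two rules for at most one value of $x$. It meets both exactly when the run from $(\st{start},\Lambda x+1)$ ends at $(\st{yes},\Lambda x+1)$. In that case we call $x$ \emph{accepted}. The enlarged graph is therefore a forest. On the $\st R$-vertices with $x\geq1$ its connectivity is that of a pruned binary tree, in which $x$ has the child $2x$ if $2x<n$, and the child $2x+1$ if $x$ is accepted.

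Let $H=\lfloor\log_2n\rfloor$. For $0\le l\le H$, level $l$ consists of the $x<n$ with $2^l\le x<2^{l+1}$. On this level,
\[
\Big\lfloor\frac1\nu\log_2\frac{n-1}{\Lambda x+1}\Big\rfloor=\frac{H-l}\nu+O(1).
\]
By parts (a) and (b) of Lemma~\ref{lem:test}, there are $\gamma H+o(H)$ levels on which every $x$ is accepted, and $(1-\gamma)H+o(H)$ levels on which none is. The component of $x=1$ thus contains at least $2^{\gamma H-o(H)}$ vertices of state $\st R$. Every component contains at most $2^{\gamma H+o(H)}$ of them on each level, hence at most $n^{\gamma+o(1)}$ in total. By \eqref{eq:polylog}, the same bound holds for the number of all its vertices.

Lemma~\ref{lem:arithmetic} now gives a box forest in dimension $2$ whose trees have at most $n^{1+\gamma+o(1)}$ vertices. Regard it as a box forest in dimension $d$, consisting of disjoint copies indexed by $y_3,\dots,y_d$. Hang a comb on $\st R$ in the coordinates $2,\dots,j+1$. Each $\st R$-vertex gains $O(n^j)$ vertices, and those with $y_2=\dots=y_d=0$ gain at least $n^j$. Since $j\ge1$, we obtain $L_n=n^{j+\gamma+o(1)}$.
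\end{proof}

We can now characterize the convergence exponents.

\begin{theorem}\label{thm:minres}
For every $k\ge2$ there is an integer $m_k$ such that the following are equivalent for every real $\beta\ge1$.
\begin{enumerate}[(i)]
\item The number $\beta$ is limit computable and $\beta\le k-1$.
\item There is an admissible $f\in\mathcal P_k$ with $\iter_n(f)=n^{\beta+o(1)}$.
\item There is an admissible $f\in\mathcal U_k$, of block size at most $m_k$, with
\[
\iter_n(f)\asymp\kappa_2(T_n(f))=n^{\beta+o(1)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(iii). If $k=2$, then $\beta=1$. Apply Proposition~\ref{prop:minres} to the box forest with the single step link $(q,q,\e_1)$, which is a path with $n$ vertices. If $k\ge3$, write $\beta=j+\gamma$ with an integer $1\le j\le k-2$ and $\gamma\in[0,1]$. Then $\gamma$ is the limit of a computable sequence of rationals in $[0,1]$. Apply Lemma~\ref{lem:growth} with $d=k-1$, and then Proposition~\ref{prop:minres}.

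(iii)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(i). The matrix $P_n$ is the absolute value of the symmetric matrix $Y_nC_n(f)$. So $P_n^{-1/2}Y_nC_n(f)P_n^{-1/2}$ has only the eigenvalues $\pm1$. Moreover, $T_n(f)-C_n(f)$ has rank $O(n^{k-1})$. Hence all but $O(n^{k-1})$ eigenvalues of $P_n^{-1}Y_nT_n(f)$ equal $\pm1$, and none is zero. A polynomial vanishing on this spectrum shows that $\iter_n(f)=O(n^{k-1})$. Thus $\beta\le k-1$.

The eigenvalues of $P_n^{-1}Y_nT_n(f)$ are real algebraic numbers that can be computed from $n$. By Proposition~\ref{prop:minimax}, the condition $\iter_n(f)\le s$ is the feasibility of a finite system of linear inequalities with real algebraic coefficients, which is decidable. So $n\mapsto\iter_n(f)$ is computable, and $\beta=\lim_n\log\iter_n(f)/\log n$ is limit computable.
\end{proof}

\begin{corollary}
Let $k\ge3$. No algorithm determines $\beta$ with an error smaller than $1/2$ from an admissible $f\in\mathcal U_k$ of block size at most $m_k$, even if it is known that $\iter_n(f)=n^{\beta+o(1)}$ for some $\beta\in\{1,2\}$.
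\end{corollary}

\begin{proof}
Start the machine in (M1) on a given input. Put $\gamma_i=1$ if it halts within $i$ steps, and $\gamma_i=0$ otherwise. Lemma~\ref{lem:growth} with $j=1$ and Proposition~\ref{prop:minres} effectively produce a symbol whose exponent is $2$ if the machine halts and $1$ otherwise.
\end{proof}

\begin{remark}
For every symbol in (iii), all but $O(n^{k-1})$ eigenvalues of the preconditioned matrix are exactly $\pm1$, and the condition number is polynomial in $n$. For the symbols we construct, $\det f$ is also constant, because $f_0^2=-I$. They therefore cannot be told apart by the distribution of the preconditioned spectrum, by zeros of the symbol, or by winding numbers of its determinant. The theorem concerns preconditioners generated by $|f|$. It does not assert that these systems are hard for every solver.
\end{remark}

\section{Eigenvalue distribution without symmetrization}\label{sec:distribution}

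Let $\delta_0$ be the unit mass at the origin, and let $\omega$ be the uniform probability measure on the unit circle. Cutting one of the cycles in Theorem~\ref{thm:structure} at a single node moves all its eigenvalues to $0$. The next lemma lets a program decide whether a cut falls on a very long cycle.

\begin{lemma}\label{lem:cut}
Consider a terminating program with the variable $x$, or with the variables $x,x'$, and put $d=2$ or $d=3$ accordingly. Suppose that each run from $\st{start}$ with $x=1$ that reaches $\st{yes}$ does so with the variables at their initial values. Let $\alpha_n$ be the fraction of these $n^{d-2}$ runs that reach $\st{yes}$. Then one can compute $u\in\mathcal U_d$ and a rational $r\in[1/4,1]$ such that
\[
\mu_n(u)-\mu_u-r\alpha_n(\delta_0-\omega)\longrightarrow0\qquad\text{weakly.}
\]
The block size of $u$ and the number $r$ depend only on the numbers of rules of each type.
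\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:arithmetic} to the configuration graph. Add states $\st M,\st R$ and the step links $(\st M,\st{start},\e_1)$ and $(\st R,\st{yes},\e_1)$. Hang $M$ combs on $\st R$, each in the coordinates $1,2$. The result is a box forest. Call a tree \emph{marked} if it contains a vertex $(\st M,\y)$ with $y_1=0$.

We make one change in the proof of Theorem~\ref{thm:structure}. The state $\st M$ has a single end $h$. Insert a new node into the wire $\Out(h)\to\In(h)$, and add the term $(z_1-1)\Pi$ to $W$, where $\Pi$ is the projection onto this node. The node then belongs to $\mathcal V_n$ at the sites of $B_n+\e_1$. It is missing on the face $y_1=0$, and its copies with $y_1=n$ are isolated. So an unmarked tree still gives a weighted cycle, whereas a marked tree gives weighted paths, which are nilpotent. Each comb has two step links and two exit links. Hence the block size is $m=m_0+72M$, with $m_0$ independent of $M$. Fix the least $M$ for which $r=30M/m\ge1/4$.

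We count the nodes of the marked trees. A marking vertex with $y_2>0$ lies in a tree with two vertices. The other $n^{d-2}$ marking vertices are attached to the initial configurations of the runs in the statement. By \eqref{eq:polylog} and Lemma~\ref{lem:arithmetic}, each of their trees has $O(n(\log n)^{O(1)})$ vertices outside the first states $\st S_1$ of the combs. Such a tree has $Mn^2$ vertices in those states if the run reaches $\st{yes}$, and none otherwise. Distinct runs that reach $\st{yes}$ lie in distinct trees. A state $\st S_1$ has two step ends and one exit end. So each of its vertices accounts for $12+12+6=30$ nodes, with $O(n^{d-1})$ exceptions in total. The fraction of zero eigenvalues of $T_n(u)$ is therefore $r\alpha_n+o(1)$.

The nonzero eigenvalues come from the weighted cycles, and they have modulus at most $1$. All weights have modulus $1$, except for $O(n^{d-1})$ of modulus $2^{-1/2}$. So the product of the moduli of the nonzero eigenvalues is at least $2^{-O(n^{d-1})}$. For fixed $\varepsilon>0$, only $O(n^{d-1})$ of them can have modulus below $1-\varepsilon$.

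Take any subsequence along which $\mu_n(u)\to\mu$ and $r\alpha_n\to\rho$. Then $\mu=\rho\delta_0+\mu'$, where $\mu'$ is a positive measure of mass $1-\rho$ on the unit circle. By \eqref{eq:moments}, the probability measures $\mu'+\rho\omega$ and $\mu_u$ on the circle have the same moments, so they are equal. Hence $\mu=\mu_u+\rho(\delta_0-\omega)$. The claim follows by compactness.
\end{proof}

\begin{theorem}\label{thm:distribution}\leavevmode
\begin{enumerate}[(i)]
\item There is a block size $m$ such that, for every $k\ge2$, no algorithm decides whether $\{T_n(u)\}_n\sim_\lambda u$ for a given $u\in\mathcal U_k$ of block size $m$. This remains true if $\mu_n(u)$ is known to converge either to $\mu_u$ or to a measure with mass at least $1/4$ at the origin.
\item For every $k\ge2$ there is $u\in\mathcal U_k$ such that $\mu_n(u)$ does not converge along any infinite arithmetic progression of sizes $n$.
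\item Let $k\ge3$ and $\rho\in[0,1]$. There is $u\in\mathcal U_k$ with
\begin{equation}\label{eq:limit}
\mu_n(u)\longrightarrow\mu_u+\rho(\delta_0-\omega)
\end{equation}
if and only if $\rho$ is limit computable. In particular, the limiting distribution may exist and have a noncomputable mean modulus $1-\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
Adding variables on which $u$ does not depend changes neither $\mu_n(u)$ nor $\mu_u$. So it suffices to construct the symbols for the smallest $k$ in each part.

(i) Given $e$, consider the following program. It multiplies $x$ by $2^e$ in one instruction and simulates the machine in (M1), whose first register is stored at the prime $2$. After each simulated step it also multiplies $x$ by one extra prime. If a multiplication fails, it goes to $\st{no}$. If the machine halts, it divides out all the primes used and goes to $\st{yes}$. The extra prime makes the program terminating, and the numbers of rules do not depend on $e$.

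If the machine does not halt on $e$, then $\alpha_n=0$ for all $n$, and Lemma~\ref{lem:cut} gives $\mu_n(u)\to\mu_u$. If it halts, then $\alpha_n=1$ for large $n$, and the limit has mass $r\ge1/4$ at the origin. It then differs from $\mu_u$, which is supported on the unit circle. A decision algorithm would contradict (M1).

(ii) Let the program double $x$ until this fails, keeping the parity of the number of doublings in its state. It then halves $x$ as long as possible, and goes to $\st{yes}$ if that number was even and to $\st{no}$ otherwise. Here $\alpha_n=1$ if $\lfloor\log_2(n-1)\rfloor$ is even, and $\alpha_n=0$ otherwise. Both values occur infinitely often in every infinite arithmetic progression.

(iii) If \eqref{eq:limit} holds, then $1-\rho=\lim_n\int|\lambda|\,\mathrm d\mu_n(u)$. These integrals are algebraic numbers computable from $n$, so $\rho$ is limit computable.

Conversely, let $\gamma\in[0,1]$ be limit computable. Write $\gamma=\sum_{a\ge0}\epsilon_a2^{-a-1}$ with $\epsilon_a\in\{0,1\}$. There is a computable function $\epsilon(a,s)\in\{0,1\}$ with $\epsilon(a,s)\to\epsilon_a$ as $s\to\infty$. This is obvious if $\gamma$ is dyadic. Otherwise, take the binary digits of the approximating rationals.

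Consider the following program in the variables $x,x'$.
\begin{enumerate}[1.]
\item While $x'$ is even, halve $x'$ and multiply $x$ by $6$.
\item While $3$ divides $x$, divide $x$ by $3$ and double $x'$.
\item Using $x$ alone, simulate a machine that reads $a$ from the exponent of $2$ and computes $\epsilon(a,1),\epsilon(a,2),\dots$ forever. Keep the latest value in the state, starting with $0$, and multiply $x$ by an extra prime after each simulated step.
\item At the first failed multiplication in phase 3, divide all the primes used out of $x$. Go to $\st{yes}$ if the latest value is $1$, and to $\st{no}$ otherwise.
\end{enumerate}
A failed multiplication in the first two phases leads to $\st{no}$. The program is terminating.

Start it with $x=1$ and $x'$ an odd multiple of $2^a$. If the first two phases succeed, they restore $x'$ and leave $x=2^a$. So the hypothesis of Lemma~\ref{lem:cut} holds. For fixed $a$ and large $n$ they do succeed, and the number of values computed in phase 3 tends to infinity with $n$, independently of $x'$. For large $n$, all these runs therefore reach $\st{yes}$ if $\epsilon_a=1$, and none does if $\epsilon_a=0$. The odd multiples of $2^a$ have density $2^{-a-1}$, and these densities sum to $1$. Hence $\alpha_n\to\gamma$.

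Let $\mathcal R$ be the set of $\rho$ for which \eqref{eq:limit} holds for some $u\in\mathcal U_3$. The scalar symbols $1$ and $z_1$ show that $0,1\in\mathcal R$. Direct sums show that $\mathcal R$ is closed under rational convex combinations. By Lemma~\ref{lem:cut}, $r\gamma\in\mathcal R$ for a rational $r\ge1/4$. Therefore $\gamma/4\in\mathcal R$ for every limit computable $\gamma\in[0,1]$. Finally, every limit computable $\rho\in[0,1)$ has the form $t+(1-t)\gamma/4$ with such a $\gamma$, provided that the rational $t\in[0,\rho]$ is close enough to $\rho$.
\end{proof}

The exchange matrix does not remove these phenomena when the coefficients are not symmetric. So the hypothesis on the Fourier coefficients in \cite[Section~3.1]{HLSKS} is essential.

\begin{corollary}
For $f\in\mathcal U_2$, the sequence $\{Y_nT_n(f)\}_n$ need not have a limiting eigenvalue distribution. Among the $f\in\mathcal U_2$ for which it has one, it is undecidable whether that distribution is supported on the unit circle.
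\end{corollary}

\begin{proof}
For $f=\left[\begin{smallmatrix}0&I\\u&0\end{smallmatrix}\right]$ we have $\det(\lambda I-Y_nT_n(f))=\det(\lambda^2I-T_n(u))$. Apply parts (ii) and (i) of Theorem~\ref{thm:distribution}.
\end{proof}

\section{An explicit example}\label{sec:example}

The largest exponent for three levels needs no program. In dimension $2$, take the step links $(\st S_1,\st S_1,\e_1)$ and $(\st S_2,\st S_2,\e_2)$, and link $\st S_1$ to $\st S_2$ on the face $y_1=0$. Theorem~\ref{thm:structure} gives a symbol of block size $60$, and Proposition~\ref{prop:minres} gives an admissible $f\in\mathcal U_3$ of block size $240$.

The largest tree $\Gamma$ has $n^2-1$ step edges and $n$ exit edges. It also has $2(n+1)$ step darts and $n^2-n$ exit darts that belong to no edge. Counting the nodes of the passages, we find
\[
\ell(\Gamma)=24(n^2-1)+8n+8(n+1)+6(n^2-n)=30n^2+10n-16 .
\]
The symmetrized matrix has order $N=240n^3$, and all but $O(n^2)$ of its eigenvalues are exactly $\pm1$. Nevertheless, by \eqref{eq:lower}, MINRES needs at least $\frac3{16}(30n^2+10n-16)$ iterations in the worst case just to halve the residual. This is of order $N^{2/3}$, the same order as the number of iterations after which it returns the exact solution.

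\section{Conclusions}\label{sec:conclusions}

We have studied banded multilevel block Toeplitz matrices with rational entries and equal partial sizes. For admissible symbols, the worst-case convergence exponents $\beta\ge1$ of MINRES with the absolute value circulant preconditioner are exactly the limit computable numbers up to $k-1$. All of them also occur for the $\tau$ and Toeplitz preconditioners generated by $|f|$. Without symmetrization, it is undecidable whether the eigenvalues are distributed as the symbol. Effective general results on either question therefore need hypotheses beyond smoothness and invertibility of the symbol.

Several questions remain open here. We have not determined which exponents below $1$ occur. We do not know whether two levels suffice for a noncomputable limiting distribution. Finally, it would be of interest to find the smallest block size for which Theorems~\ref{thm:minres} and~\ref{thm:distribution} hold.

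\end{document}
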